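# The Optimal Hard Threshold for Singular Values Follows from the Singular Values Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gavish and Donoho showed that when a low-rank $n$-by-$n$ matrix is observed in white noise of level $\sigma$, hard thresholding of singular values at $(4/\sqrt3)\sqrt n\,\sigma$ is asymptotically at least as good as hard thresholding anywhere else. Their proof imports limit theorems for the singular values and the singular vectors of spiked random matrices. We give a short proof that imports neither. The squared error of hard thresholding is, exactly and at every matrix size, a slope of a function of singular values, so singular vector asymptotics are unnecessary. The singular values are located by rotating the data into band form and completing a square. The proof uses only linear algebra and a chi-square tail bound. It covers every aspect ratio and every rank, with repeated or critical signal values, and gives almost sure convergence. It also yields the comparison with Truncated SVD and extends to general white noise.

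## I. Introduction

An $m$-by-$n$ matrix $X$ of low rank is to be recovered from one observation $Y=X+\sigma Z$, where $Z$ is white noise. Given the singular value decomposition $Y=\sum_i y_i\mathbf u_i\mathbf v_i'$, with $y_1\ge y_2\ge\cdots$, two standard estimators are

$$
\hat X_r=\sum_{i\le r}y_i\mathbf u_i\mathbf v_i',\qquad
\hat X_\lambda=\sum_{i:\;y_i\ge\lambda\sqrt n\sigma}y_i\mathbf u_i\mathbf v_i'.
$$

The first, *Truncated SVD* (TSVD), needs the rank $r$ of $X$. The second, *Singular Value Hard Thresholding* (SVHT), needs a threshold $\lambda$. Working in the framework of Perry [2] and Shabalin and Nobel [3], Gavish and Donoho [1] proved that one threshold is asymptotically best for all signals at once. For $m/n\to\beta$ it is

$$
\lambda_*=\sqrt{2(1+\beta)+\frac{8\beta}{1+\beta+\sqrt{\beta^2+14\beta+1}}},\tag{1}
$$

which is $4/\sqrt3$ for square matrices. An equivalent threshold appears in [2].

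### A. Questions

The proof in [1] expands the squared error in the data singular values and in the angles between data and signal singular vectors. The limits of both are taken from Benaych-Georges and Nadakuditi [4]. These in turn rest on the Marčenko–Pastur law, convergence of the extreme singular values of the noise, concentration of resolvent entries, and an analysis of a determinant equation and its kernel. The later treatments [5], [6] use the same inputs.

- *Question 1.* Are the angles needed?
- *Question 2.* How much random matrix theory is needed for the singular values?

### B. Answers

Our proof rests on one observation.

> *Weaken the signal and strengthen the noise at the same rate, replacing $Y$ by $(1-t)X+(1+t)\sigma Z$. The squared error of thresholding is $\|X\|_F^2$ plus half the rate at which the retained squared singular values grow.*

- *Answer to Question 1: No.* The observation takes a few lines to prove (Lemma 1). It needs no spectral gap, so repeated singular values require no extra argument.
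- *Answer to Question 2: None.* Up to rotations and a vanishing error, $Y$ is a direct sum of $r$ deterministic bidiagonal matrices. One algebraic identity gives their limiting norms (Lemma 2).

## II. Preliminaries and setting

We write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of $A$, $\|A\|=s_1(A)$ for its operator norm, and $A'$ for its transpose. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$, and $a_+=\max\{a,0\}$. To *rotate* a set of rows or columns is to apply an orthogonal transformation to it.

### A. Scaling

Dividing $Y$ by $\sqrt n\sigma$ reduces the problem to $\sigma=1/\sqrt n$. We use this scaling throughout, so $\hat X_\lambda$ retains the singular values that are at least $\lambda$.

### B. Asymptotic framework and problem statement

As in [1], let $Y_n=X_n+W_n$, with $W_n=Z_n/\sqrt n$, be a sequence of $m$-by-$n$ matrices satisfying the following.

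1. *Invariant white noise.* The entries of $Z_n$ are i.i.d. with mean zero, variance one and finite fourth moment. The law of $Z_n$ is unchanged by rotations of rows or columns.
2. *Fixed signal singular values.* The matrix $X_n$ is nonrandom. Its nonzero singular values $\mathbf x=(x_1,\dots,x_r)$, with $x_1\ge\dots\ge x_r>0$, do not depend on $n$.
3. *Aspect ratio.* $m=m_n\le n$ and $m/n\to\beta\in(0,1]$.

The first assumption forces the noise to be Gaussian, as in Maxwell's classical characterization. Indeed, $(Z_{11}+Z_{12})/\sqrt2$ has the law of $Z_{11}$. The characteristic function of an entry therefore satisfies $\varphi(s)=\varphi(2^{-k/2}s)^{2^k}$, which tends to $e^{-s^2/2}$ as $k\to\infty$. Section VI treats non-Gaussian noise.

The loss of an estimator is $L_n(\hat X)=\|\hat X(Y_n)-X_n\|_F^2$. Its almost sure limit, when there is one, is the *asymptotic mean squared error* (AMSE), written $\mathbf M(\hat X,\mathbf x)$. The problem is to minimize the AMSE of SVHT over thresholds above the bulk edge $1+\sqrt\beta$.

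## III. Results

Define $K(x)=1+\beta+3\beta/x^2$, and define $y(x)>0$ by

$$
y(x)^2=\begin{cases}1+\beta+x^2+\beta/x^2,& x\ge\beta^{1/4},\\ (1+\sqrt\beta)^2,& 0<x\le\beta^{1/4}.\end{cases}
$$

The function $y$ is continuously differentiable, and it increases strictly to infinity on $[\beta^{1/4},\infty)$.

**Theorem 1. The threshold $\lambda_*$ dominates every other threshold.** *Let $0<\beta\le1$, $r\ge1$ and $\lambda>1+\sqrt\beta$.*

1. *For every $\mathbf x$, the AMSE of $\hat X_{\lambda_*}$ exists and, almost surely,*
$$
\mathbf M(\hat X_{\lambda_*},\mathbf x)=\sum_{i=1}^r\min\{x_i^2,K(x_i)\}\le\liminf_{n\to\infty}L_n(\hat X_\lambda).
$$
2. *If no $y(x_i)$ equals $\lambda$, the AMSE of $\hat X_\lambda$ exists and*
$$
\mathbf M(\hat X_\lambda,\mathbf x)=\sum_{i:\,y(x_i)<\lambda}x_i^2+\sum_{i:\,y(x_i)>\lambda}K(x_i).
$$
3. *If $\lambda\ne\lambda_*$, then $\mathbf M(\hat X_{\lambda_*},\mathbf x)<\mathbf M(\hat X_\lambda,\mathbf x)$ for some $\mathbf x\in\mathbb R^r$.*

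This is Theorem 1 of [1], with one necessary correction. There the AMSE is asserted to exist even at a tie $y(x_i)=\lambda\neq\lambda_*$, and Section IV-B shows that this can fail. Part 1 proves the optimality of $\lambda_*$ at ties as well, whether or not the competing limit exists.

The same argument gives Theorem 2 of [1].

**Theorem 2. The threshold $\lambda_*$ dominates TSVD.** *For every $\mathbf x$, the AMSE of $\hat X_r$ exists and $\mathbf M(\hat X_{\lambda_*},\mathbf x)\le\mathbf M(\hat X_r,\mathbf x)$. The inequality is strict for some $\mathbf x\in\mathbb R^r$.*

## IV. Discussion

### A. Relation to earlier work

The theorems, and the formulas for $y$ and $K$, are known [1]–[4]. The transition at $\beta^{1/4}$ is the counterpart of the one found for spiked covariance matrices in [7]–[9]. Our contribution is the proof, whose two halves have the following precedents.

Reading an overlap off the derivative of an optimal value is the Hellmann–Feynman, or envelope, principle. It has been applied to spiked models in [10]–[12], among many other places. The variational description of SVHT used in Lemma 1 is equivalent to rank-penalized least squares [13], and that of TSVD is Ky Fan's maximum principle. What we add is the direction of differentiation, noise minus signal, in which the slope gives the whole loss. We have not seen this used for the thresholding problem.

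The bidiagonal form of a Gaussian matrix goes back to Trotter [14] and to Silverstein [15], who used it to locate the bulk edge. The closest work to Lemma 2 is that of Bloemendal and Virág [16], who introduced the band form for spiked Wishart matrices in order to study fluctuations at the edge. We adapt their reduction to an additive signal. To first order the inner diagonals vanish, and the spikes decouple. What remains is a constant Jacobi matrix perturbed in one corner. This is a classical object, used recently for spike detection in [17].

### B. Thresholding at a tie

Take $\beta=1/4$, $r=1$, $x_1=1$ and $\lambda^2=5/2=y(1)^2$. For large $k$, apply part 2 of Theorem 1 with the aspect ratio $\beta_k=1/4+(-1)^k/k$. At this ratio $y(1)^2=2+2\beta_k$, so the AMSE is $1+4\beta_k$ for even $k$ and $1$ for odd $k$.

Choose increasing $n_k$ such that, with $\lfloor\beta_kn_k\rfloor$ rows and $n_k$ columns, the loss is within $1/k$ of this AMSE with probability at least $1-2^{-k}$. Use these shapes at $n=n_k$, and $m=\lfloor n/4\rfloor$ at all other $n$. Then $m/n\to1/4$, but by Borel–Cantelli the loss almost surely has both $1$ and $2$ as limit points. Ties must therefore be excluded from part 2.

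## V. Proofs

The first lemma is deterministic.

**Lemma 1. The loss is a slope.** *Let $X,W$ be $m$-by-$n$ matrices, and put $Y=X+W$ and $Y(t)=(1-t)X+(1+t)W$. Let*

$$
F(t)=\sum_{i=1}^m\big(s_i(Y(t))^2-\lambda^2\big)_+\ \text{ if }\hat X=\hat X_\lambda,
\qquad
F(t)=\sum_{i=1}^r s_i(Y(t))^2\ \text{ if }\hat X=\hat X_r .
$$

*Then for every real $t$,*

$$
F(t)-F(0)\ \ge\ 2t\,\big(\|\hat X(Y)-X\|_F^2-\|X\|_F^2\big).\tag{2}
$$

*Proof.* Write $\hat X(Y)=PY$, where $P$ is the orthogonal projection onto the span of the retained left singular vectors. Since $PY-X=PW-(I-P)X$, Pythagoras gives

$$
\|\hat X(Y)-X\|_F^2-\|X\|_F^2=\|PW\|_F^2-\|PX\|_F^2=\langle PY,\,P(W-X)\rangle .
$$

In a left singular basis of $Y(t)$, the diagonal entries $p_i$ of $P$ lie in $[0,1]$ and sum to $\operatorname{tr}P$, and $\|PY(t)\|_F^2=\sum_ip_i\,s_i(Y(t))^2$. Hence

$$
F(t)\ge\|PY(t)\|_F^2-c,
$$

where $c=\lambda^2\operatorname{tr}P$ for SVHT and $c=0$ for TSVD. Equality holds at $t=0$. As $Y(t)=Y+t(W-X)$, we obtain

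$$
F(t)-F(0)\ge\|PY(t)\|_F^2-\|PY\|_F^2\ge2t\,\langle PY,\,P(W-X)\rangle.\qquad\blacksquare
$$

The second lemma contains all the probability.

**Lemma 2. Limits of the data singular values.** *Almost surely, $s_i(Y_n)\to y(x_i)$ for $1\le i\le r$, and $\limsup_n s_{r+1}(Y_n)\le1+\sqrt\beta$.*

*Proof. Step 1: Rotating to band form.* By invariance, we may assume that $X_n$ has $D=\operatorname{diag}(x_1,\dots,x_r)$ in its upper left corner and zeros elsewhere. Let $R$ consist of the first $r$ rows of $Y_n$. Using the polar decomposition, rotate the columns of $Y_n$ so that $R$ becomes $[(RR')^{1/2},\,0]$. Then, for $j=r+1,\dots,m$ in turn:

- rotate rows $j,\dots,m$ so that their entries in column $j-r$ become $(b_j,0,\dots,0)$, with $b_j\ge0$;
- rotate columns $j,\dots,n$ so that their entries in row $j$ become $(a_j,0,\dots,0)$, with $a_j\ge0$.

By induction, three facts hold just before stage $j$. The rows above row $j$ vanish from column $j$ on. The remaining rows vanish before column $j-r$. From column $j-r$ on, those rows form a block of i.i.d. $N(0,1/n)$ entries. The last fact persists because each rotation is determined by the rows or the column being cleared, and so is independent of the rest of the block.

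In the final matrix, each row $j>r$ is thus supported on columns $j-r,\dots,j$. There it consists of $b_j$, then $r-1$ entries with law $N(0,1/n)$, then $a_j$, where

$$
nb_j^2\sim\chi^2_{m-j+1},\qquad na_j^2\sim\chi^2_{n-j+1}.
$$

*Step 2: Removing the randomness.* Chernoff's bound gives

$$
\Pr\big(|\chi_k^2-k|\ge\varepsilon n\big)\le2e^{-n\varepsilon^2/8}\qquad(1\le k\le n,\ \ 0<\varepsilon<1).
$$

Apply it to the $O(n)$ entries just listed. By a union bound and Borel–Cantelli, almost surely and uniformly in $j$, the Gaussian entries tend to zero and

$$
a_j-\sqrt{1-j/n}\to0,\qquad b_j-\sqrt{\beta(1-j/m)}\to0.
$$

The same bound gives $RR'\to D^2+I$. To see this, write $R=[D,0]+N$. The entries of the cross terms in $RR'$ are fixed linear combinations of $N(0,1/n)$ variables, and $n\,\mathbf u'NN'\mathbf u\sim\chi_n^2$ for each unit vector $\mathbf u\in\mathbb R^r$.

The final matrix is therefore $T_n+E_n$, where the entries of $E_n$ tend to zero uniformly, and $T_n$ is deterministic and vanishes except for

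$$
(T_n)_{jj}=\sqrt{1+x_j^2}\quad(j\le r),
$$

$$
(T_n)_{jj}=\sqrt{1-j/n},\qquad (T_n)_{j,j-r}=\sqrt{\beta(1-j/m)}\quad(r<j\le m).
$$

Since $E_n$ is supported on $2r$ diagonals, $\|E_n\|\to0$. By Weyl's inequality $|s_i(T_n+E_n)-s_i(T_n)|\le\|E_n\|$, it suffices to prove the lemma for $T_n$. All the exceptional probabilities above are summable, so only the law of the singular values at each separate $n$ matters.

*Step 3: Separating the spikes.* Grouping rows and columns by their residue modulo $r$ splits $T_n$ into a direct sum of bidiagonal matrices $B_{n,1},\dots,B_{n,r}$. Consider the operator on $\ell^2$

$$
J(x)=\begin{pmatrix}\sqrt{1+x^2}&&&\\ \sqrt\beta&1&&\\ &\sqrt\beta&1&\\ &&\ddots&\ddots\end{pmatrix}.
$$

Padded with zeros, $B_{n,i}$ lies entrywise between $0$ and $J(x_i)$, so $\|B_{n,i}\|\le\|J(x_i)\|$. It also converges to $J(x_i)$ entrywise, so testing on finitely supported vectors gives $\|B_{n,i}\|\to\|J(x_i)\|$.

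Removing the first row of $B_{n,i}$, a change of rank one, leaves two diagonals with entries at most $1$ and $\sqrt\beta$ respectively. Hence $s_2(B_{n,i})\le1+\sqrt\beta$. Since $y$ is nondecreasing and $y\ge1+\sqrt\beta$, it remains only to show that $\|J(x)\|=y(x)$.

*Step 4: Completing the square.* For $\mathbf v\in\ell^2$,

$$
\|J(x)\mathbf v\|^2=x^2v_1^2+(1+\beta)\|\mathbf v\|^2+2\sqrt\beta\sum_{k\ge1}v_kv_{k+1}.
$$

Put $q=\min\{1,\sqrt\beta/x^2\}$, so that $y(x)^2=1+\beta+\sqrt\beta\,(q+1/q)$. Then

$$
y(x)^2\|\mathbf v\|^2-\|J(x)\mathbf v\|^2=\frac{\sqrt\beta}{q}\sum_{k\ge1}(v_{k+1}-qv_k)^2+\Big(\frac{\sqrt\beta}{q}-x^2\Big)v_1^2 .
$$

The right side is nonnegative. If $q<1$, it vanishes at $v_k=q^k$. If $q=1$, it stays bounded on the vectors $(1,\dots,1,0,0,\dots)$, whose norms tend to infinity. In both cases $\|J(x)\|=y(x)$. $\blacksquare$

### Proof of Theorem 1

For $|t|<1$ we have $Y_n(t)=(1+t)\big[\frac{1-t}{1+t}X_n+W_n\big]$. Lemma 2, applied to the rescaled signal, gives

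$$
s_i(Y_n(t))^2\ \to\ g_i(t):=(1+t)^2\,y\Big(\frac{1-t}{1+t}\,x_i\Big)^2\qquad(i\le r)
$$

almost surely. For small $|t|$, it also shows that the other singular values are eventually below $\lambda$. So, almost surely, for all small rational $t$ the function in Lemma 1 converges to

$$
F_\infty(t)=\sum_{i=1}^r\big(g_i(t)-\lambda^2\big)_+ .
$$

Divide (2) by $2t$, let $n\to\infty$, and then let $t\to0$ from each side. Almost surely,

$$
\sum_ix_i^2+\tfrac12F_\infty'(0-)\ \le\ \liminf_n L_n(\hat X_\lambda)\ \le\ \limsup_n L_n(\hat X_\lambda)\ \le\ \sum_ix_i^2+\tfrac12F_\infty'(0+).\tag{3}
$$

If $y(x_i)\ge\lambda$, then $x_i>\beta^{1/4}$, and for $t$ near $0$,

$$
g_i(t)=(1-t)^2x_i^2+(1+\beta)(1+t)^2+\frac{\beta(1+t)^4}{(1-t)^2x_i^2},
\qquad\text{so}\qquad
\tfrac12g_i'(0)=K(x_i)-x_i^2.\tag{4}
$$

Since $g_i(0)=y(x_i)^2$, the index $i$ contributes to the two ends of (3) as follows.

| | left end | right end |
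|---|---|---|
| $y(x_i)<\lambda$ | $x_i^2$ | $x_i^2$ |
| $y(x_i)>\lambda$ | $K(x_i)$ | $K(x_i)$ |
| $y(x_i)=\lambda$ | $\min\{x_i^2,K(x_i)\}$ | $\max\{x_i^2,K(x_i)\}$ |

This proves part 2. It also proves that $\liminf_n L_n(\hat X_\lambda)\ge\sum_i\min\{x_i^2,K(x_i)\}$ for every $\mathbf x$.

The increasing function $x^2$ meets the decreasing function $K(x)$ only at the point $x_*$ given by

$$
x_*^2=\tfrac12\Big(1+\beta+\sqrt{\beta^2+14\beta+1}\Big)>\sqrt\beta .
$$

Using $x_*^2=K(x_*)$ and (1), we find

$$
y(x_*)^2=2(1+\beta)+4\beta/x_*^2=\lambda_*^2 .
$$

Thus $y(x)-\lambda_*$ has the same sign as $x^2-K(x)$, and the two vanish together. For $\lambda=\lambda_*$, every applicable entry of the table therefore equals $\min\{x_i^2,K(x_i)\}$. This proves part 1.

For part 3, choose $x$ with $y(x)$ strictly between $\lambda$ and $\lambda_*$, and take $\mathbf x=(x,\dots,x)$. Then $x^2\ne K(x)$. Each index contributes the smaller of these two numbers under $\lambda_*$, and the larger under $\lambda$. $\blacksquare$

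### Proof of Theorem 2

Use the TSVD case of Lemma 1. Now $F_\infty=\sum_ig_i$ is differentiable at $0$, so the analogue of (3) shows that the AMSE exists and equals $\sum_i\big(x_i^2+\frac12g_i'(0)\big)$. The $i$-th term is $K(x_i)$ if $x_i>\beta^{1/4}$, by (4), and $x_i^2+(1+\sqrt\beta)^2$ otherwise. It is at least $\min\{x_i^2,K(x_i)\}$, with strict inequality when $x_i<x_*$. $\blacksquare$

## VI. General white noise

Gavish and Donoho also state their results in a second framework, in which invariance is moved from the noise to the signal. The entries of $Z_n$ are i.i.d. with mean zero, variance one and finite fourth moment. The left and right singular bases of $X_n$ are Haar distributed, independent of each other and of $Z_n$.

For this extension only, we use three classical facts about pure noise, all of which are also used in [1]. As usual for these facts, the $Z_n$ are upper left corners of one infinite array. Almost surely:

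- the empirical distribution of the singular values of $W_n$ converges weakly to a law that depends only on $\beta$ and has support $[1-\sqrt\beta,\,1+\sqrt\beta]$ [18];
- $s_1(W_n)\to1+\sqrt\beta$ [19];
- $s_m(W_n)\to1-\sqrt\beta$ [20] (for $\beta=1$ this follows from the first fact).

**Corollary 1.** *Theorems 1 and 2 hold in this framework.*

*Proof.* Only Lemma 2 used the law of the noise. Let $G_n$ be a Gaussian version of the sequence $W_n$, independent of everything else. By the three facts, the quantile functions of the singular values of $W_n$ and of $G_n$ converge at every point of $[0,1]$ to the same continuous function. They are monotone, so the convergence is uniform. Hence $\max_i|s_i(W_n)-s_i(G_n)|\to0$ almost surely.

Let $\tilde W_n$ have the singular vectors of $W_n$ and the singular values of $G_n$, so that $\|W_n-\tilde W_n\|\to0$. By Haar invariance of $X_n$, the singular values of $X_n+\tilde W_n$ have the same joint law as those of $X_n+G_n$. As noted in Step 2, this is enough for Lemma 2 to hold for $X_n+\tilde W_n$. Weyl's inequality transfers it to $X_n+W_n$. $\blacksquare$

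## VII. Conclusion

The optimal hard threshold is determined by the limiting location of an outlier, viewed as a function of signal strength and noise level. A component is worth retaining exactly when its singular value falls as we shift weight from signal to noise. For square matrices, (4) turns this into the condition $x^2>2+3/x^2$. That is $x>\sqrt3$, or $y=x+1/x>4/\sqrt3$.
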